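# The Limits of Acceleration in Smooth Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic no-regret dynamics solve an $L$-smooth convex-concave game on two $n$-action simplices with error $O(L\log n/T)$. Faster rates are known for the Fenchel game and for matrix games. We show that they do not extend to general smooth payoffs. Once $n$ exceeds a constant times $T^4$, every deterministic first-order method has worst-case error $\Omega(L\min\{1,\log n/T\}/\log^4 T)$. Optimism is therefore optimal in the horizon and the dimension simultaneously, up to a factor that is polylogarithmic in $T$ and independent of $n$. We also show that the $1/T$ rate is unattainable on $\ell_p$ balls for every $p>2$, even with randomization. On the cube, where Frank–Wolfe minimizes smooth convex functions at rate $1/T$, no method solves smooth games faster than $T^{-1/3}$, up to logarithms. Both hard games are built by modifying the Fenchel conjugate of a quadratic game.

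## 1 Introduction

Two no-regret learners who play a zero-sum game against each other compute an equilibrium of it: the duality gap of their average play is at most the sum of their average regrets. When the payoff is smooth, each learner can predict its next loss from the last one. *Optimistic* learners use this to reach the rate $O(1/T)$ [17], which is also the rate of mirror-prox [14]. On two simplices with $n$ actions, with a payoff that is $L$-smooth in the $\ell_1$ norm, the guarantee is
$$\mathrm{Gap}=O(L\log n/T).\tag{1}$$

Some games can be solved much faster. Wang and Abernethy [20] showed that weighted optimistic dynamics in the Fenchel game $\langle x,y\rangle-f^*(y)$ minimize a smooth $f$ at rate $O(1/T^2)$, and that this recovers Nesterov's method. Karmarkar, O'Carroll and Sidford [12] showed that every matrix game can be solved at rate $\tilde O(T^{-3/2})$. The second result is specific to non-Euclidean geometry, since on Euclidean balls $1/T$ is optimal already for bilinear payoffs [16].

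These results raise the question of how far acceleration extends. Can (1) be improved for all smooth games? And can $1/T$ be reached in geometries that have no strongly convex regularizer of small range? We answer both questions in the negative.

1. We prove that (1) is optimal among deterministic first-order methods, up to a factor $\log^4T$, whenever $\log n\le T\le cn^{1/4}$ (Theorem 1). The loss does not depend on $n$, so the factor $\log n$ is necessary too. The methods may be centralized and may use unlimited memory and computation.
2. We prove a lower bound of order $T^{-\min\{1/2+1/p,\ 1/3+2/p\}}/\log^4T$ on $\ell_p$ balls for $2\le p\le\infty$, valid for randomized methods (Theorem 2). It is polynomially larger than $1/T$ for every $p>2$.
3. We deduce that in high dimension no norm allows a deterministic rate polynomially faster than $1/T$ (Corollary 1).

Two limitations remain. Theorem 1 does not cover randomized methods, and we do not claim that the exponent in Theorem 2 is optimal for $p>2$.

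**Related works:** Resisting oracles and chain constructions go back to Nemirovski and Yudin [15]. Ouyang and Xu [16] developed them for Euclidean saddle-point problems. Guzmán and Nemirovski [10] settled smooth convex *minimization* on $\ell_p$ balls up to logarithms.

For games on the simplex, the best published dependence on $T$ that we know is the $\tilde\Omega(T^{-3/2})$ bound of Kornowski and Shamir [13] for matrix games. Wu and Fang [22] treat randomized methods for matrix games, and Tsuchiya [19] obtains a tight query bound at constant accuracy. By [12], no bilinear payoff can prove Theorem 1.

We borrow several tools. Gaussian embeddings of Euclidean instances into $\ell_1$ appear in [10, 13]. Hiding a chain behind random directions is standard [6, 7, 21]. Lemma 2 uses the interpolation by a maximum of quadratics from [18] (see also [2]), with the Euclidean norm replaced by a norm adapted to the data.

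## 2 Preliminaries

**Games and methods.** Let $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be differentiable, convex in $x$ and concave in $y$. It is *$L$-smooth* with respect to $\|\cdot\|$ if, between any two points $(x,y)$ and $(x',y')$, each of $\nabla_xg$ and $\nabla_yg$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ in the dual norm. For a strategy set $\mathcal X$,
$$\mathrm{Gap}(\hat x,\hat y)=\max_{y\in\mathcal X}g(\hat x,y)-\min_{x\in\mathcal X}g(x,\hat y).$$
A *$T$-query method* adaptively chooses $T$ points, receives $g$ and $\nabla g$ at each, and outputs $(\hat x,\hat y)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $[t]=\{1,\dots,t\}$.

**Conjugate games.** For an even function $Q\ge0$, call $\phi$ *$Q$-convex* if
$$\phi(\lambda a+(1-\lambda)a')\le\lambda\phi(a)+(1-\lambda)\phi(a')-\tfrac12\lambda(1-\lambda)Q(a-a')\qquad(0\le\lambda\le1).$$
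Maxima of $Q$-convex functions are $Q$-convex, and the moduli $Q$ add under sums.

Let $P\subseteq\mathbb R^N$ be closed and convex, and let $K$ be continuous on $P\times P$. Define
$$\Gamma(u,w)=\max_{a\in P}\min_{b\in P}\ \{\langle u,a\rangle-\langle w,b\rangle-K(a,b)\}.\tag{2}$$

**Lemma 1.** *Suppose that all the functions $K(\cdot,b)$ and $-K(a,\cdot)$ are $Q$-convex, where $Q$ dominates a positive multiple of $\|\cdot\|_2^2$. Then (2) has a unique saddle point $(a,b)$, which we call the response to $(u,w)$. The function $\Gamma$ is convex-concave and differentiable, with $\nabla\Gamma(u,w)=(a,-b)$. The differences between any two inputs and their responses satisfy*
$$Q(\Delta a)+Q(\Delta b)\le\langle\Delta u,\Delta a\rangle+\langle\Delta w,\Delta b\rangle.\tag{3}$$

The proof is standard and is given in Appendix A.

**Three classical facts.**

- **(F1)** For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)\|\cdot\|_q^2$-convex [3].
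- **(F2)** A continuous odd map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero [5].
- **(F3)** For a probability measure on $\mathbb R^D$, an integer $s\ge2$ and $0<\varepsilon\le\frac12$, some set of $O(Ds\log s\cdot\varepsilon^{-1}\log\varepsilon^{-1})$ points meets every intersection of at most $s$ half-spaces that has measure at least $\varepsilon$ [4, 11].

## 3 A Tight Lower Bound on the Simplex via Freezing

**Theorem 1.** *There are absolute constants $c,C_0>0$ with the following property. Let $T\ge1$, $n\ge C_0T^4$ and $L>0$. For every deterministic $T$-query method, there are a convex-concave $g$ on $\mathbb R^n\times\mathbb R^n$, $L$-smooth with respect to $\|\cdot\|_1$, and a point $x^*$ in the simplex $\Delta_n$, such that*
$$g(\hat x,x^*)-g(x^*,\hat y)\ \ge\ \frac{cL}{\log^4(2T)}\min\Big\{1,\frac{\log n}{T}\Big\}.$$
*In particular, this bounds the gap on $\Delta_n\times\Delta_n$ from below. The queries and the output may lie anywhere in $\mathbb R^n\times\mathbb R^n$.*

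We start from a quadratic game that reveals one of its $N\approx T$ coordinates per query, and embed it in the simplex by a matrix $G$. A direct embedding is far from smooth, because the quadratic curves in all $N$ directions at once.

The method, however, sees the game at only finitely many points. Once an interval of coordinates has been revealed, we *freeze* it: we replace its part of the conjugate by a function that gives the same past answers and is much more convex. This makes the game itself much smoother.

### 3.1 Freezing a quadratic on a finite set

For a finite nonempty set $Z\subset\mathbb R^m$, let $E_Z$ consist of the coordinate vectors and the vectors $(z-z')/\|z-z'\|_2$ for distinct $z,z'\in Z$. Put
$$[h]_Z=\max_{v\in E_Z}|\langle v,h\rangle|.$$

**Lemma 2.** *Let $r\ge\max\{2,\log|E_Z|\}$. There are a norm $\nu_Z$ and a function $\phi_Z:\mathbb R^m\to\mathbb R$ such that:*

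- *(a) $\phi_Z(z)=\frac12\|z\|_2^2$ and $z\in\partial\phi_Z(z)$ for every $z\in Z$;*
- *(b) $\phi_Z$ is $(\nu_Z^2/r)$-convex;*
- *(c) $|\langle h,d\rangle|\le e\,[h]_Z\,\nu_Z(d)$ for all $h,d$.*

*Proof.* Let $q=r/(r-1)$, and define
$$\nu_Z(d)=\min\Big\{\|\lambda\|_q:\sum_{v\in E_Z}\lambda_vv=d\Big\},\qquad \phi_Z(a)=\max_{z\in Z}\Big\{\langle z,a\rangle-\tfrac12\|z\|_2^2+\tfrac12\nu_Z(a-z)^2\Big\}.$$
Hölder's inequality and $|E_Z|^{1/r}\le e$ give (c). Applying (F1) to optimal representations of two points shows that $\frac12\nu_Z^2$ is $(q-1)\nu_Z^2$-convex. This gives (b).

For (a), note that $\nu_Z(z-z')\le\|z-z'\|_2$ on $Z$. So at $a=z$ every term of the maximum is at most $\frac12\|z\|_2^2$, and the term indexed by $z$ attains this value. That term also gives $\phi_Z(a)\ge\frac12\|z\|_2^2+\langle z,a-z\rangle$ for all $a$. ∎

For a standard Gaussian vector $h$, the quantity $[h]_Z$ is typically $O(\sqrt r)$, whereas $\|h\|_2\approx\sqrt m$. This difference is what freezing gains.

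### 3.2 Analysis of the chain game

Let $N=2^H$ satisfy $2(T+1)\le N<4(T+1)$. Let $k$ be the largest power of two not exceeding $\min\{N,(\log n)/64\}$, which exists when $C_0$ is large. Set
$$\rho=\sqrt{N/k},\qquad \mu=\frac1N,\qquad \delta=\frac1{4(H+1)},\qquad r=\log(16N^2),\qquad \tau=\sqrt{2\log(512N^2)}.$$

Call the $k$ multiples of $N/k$ in $[N]$ *gates*. Gates are never frozen, and they will produce the factor $\log n$. For a dyadic interval $I\subseteq[N]$, let $a_I$ be the restriction of $a$ to the non-gate indices of $I$. Intervals that contain only gates are ignored.

Each interval carries a function $\phi_I$, initially $\frac12\|\cdot\|_2^2$. To *freeze $I$ on $Z_I$* is to replace $\phi_I$ by $\phi_{Z_I}$. With $P=\mathbb R^N$ and $S_{ij}=\frac12\operatorname{sign}(i-j)$, define
$$\Phi(a)=\tfrac14\|a\|_2^2+\tfrac14\langle\mathbf1,a\rangle^2+\langle\mathbf1,a\rangle+\delta\sum_I\Big(\phi_I(a_I)-\tfrac12\|a_I\|_2^2\Big),$$
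$$K(a,b)=\Phi(a)-\Phi(b)+\langle a,Sb\rangle.$$
Each index lies in $H+1$ dyadic intervals. Hence $\Phi$ is $Q$-convex for
$$Q(d)=\tfrac14\|d\|_2^2+\tfrac12\langle\mathbf1,d\rangle^2+\frac\delta r\sum_{I\text{ frozen}}\nu_{Z_I}(d_I)^2.\tag{4}$$

The response to $(u,w)$ is characterized by $u-Sb\in\partial\Phi(a)$ and $w-Sa\in\partial\Phi(b)$. Write $\sigma_j(a)=\sum_{i\le j}a_i$. If $j$ is a gate, or lies in no frozen interval, the $j$-th coordinates of these conditions are
$$\begin{aligned}u_j&=1+\sigma_j(b)+\tfrac12(a_j-b_j)+\tfrac12\sigma_N(a-b),\\ w_j&=1+\sigma_j(a)-\tfrac12(a_j-b_j)-\tfrac12\sigma_N(a-b).\end{aligned}\tag{5}$$
Let $u^*_j=(1+\mu)^{-j}\in[1/e,1]$ and $a^*=-\mu u^*$.

**Lemma 3.**

- *(a) If all frozen intervals and the supports of $u,w$ lie in $[t-1]$, then the response is supported on $[t]$.*
- *(b) Let $(a,b)$ be the response to $(u,w)$. Freezing $I$ on a set containing $a_I$ and $b_I$ changes neither this response nor $\Gamma(u,w)$.*
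- *(c) Before any freezing, the response to $(u^*,u^*)$ is $(a^*,a^*)$.*

*Proof.* (a) For $j\ge t$, adding and subtracting the equations in (5) gives $\sigma_j(a+b)=-2$ and $\sum_{i\ge j}(a_i-b_i)=0$. Thus $a_j=b_j=0$ for $j>t$.

(b) By Lemma 2(a), the values of $\phi_I$ at $a_I$ and $b_I$ are preserved, and the old gradients there remain subgradients. The optimality conditions and the optimal value are therefore preserved.

(c) With $a=b=a^*$, both equations in (5) reduce to $u_j^*=1-\mu\sigma_j(u^*)$. This is the formula for a geometric sum. ∎

### 3.3 The adversary

Let $D=3N+1$, and apply (F3) to the standard Gaussian measure on $\mathbb R^D$ with $s=66N^2$ and $\varepsilon=e^{-7k}$. The resulting set $\Omega$ has at most $CN^3(\log N)e^{8k}$ points. This is at most $n$, because $e^{8k}\le n^{1/8}$ and $n\ge C_0T^4$. Pad $\Omega$ to exactly $n$ points and use it to index the actions.

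The adversary builds a matrix $G\in\mathbb R^{N\times\Omega}$ one row at a time. Its final payoff is
$$g_0(x,y)=\Gamma(Gx,Gy)+\tfrac\mu2\big(\|Gx\|_2^2-\|Gy\|_2^2\big).\tag{6}$$
All answers are multiplied by $L/L_0$, where $L_0=C\rho^2\log^4N$ is the bound in Lemma 6 below and is fixed in advance.

Initially every action is *alive*. Let $(x^t,y^t)$ be the $t$-th query for $t\le T$, and the output for $t>T$. Write $\operatorname{clip}_\lambda$ for the projection onto $[-\lambda,\lambda]$. Round $t=1,\dots,N$ has four steps.

1. **Choose a row.** Pick a unit vector $v_t\in\mathbb R^D$ orthogonal to $v_1,\dots,v_{t-1}$. Set $G_t(\omega)=0$ for actions that are not alive. For alive actions set
$$G_t(\omega)=\begin{cases}u_t^*\operatorname{clip}_1\langle v_t,\omega\rangle&\text{if $t$ is a gate},\\ \rho\operatorname{clip}_{\tau+1}\langle v_t,\omega\rangle&\text{otherwise}.\end{cases}$$
Choose $v_t$ so that $G_t$ is orthogonal to $x^i$ and $y^i$ for all $i\le t$. This is possible by (F2), since the $2t$ inner products are continuous and odd in $v_t$, and $D-t+1\ge2t+1$.

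2. **Answer.** Later rows will also be orthogonal to the present query, so $Gx^t$ and $Gy^t$ are already determined and are supported on $[t-1]$. Let $(a^t,b^t)$ be their response under the current $K$. It is supported on $[t]$ by Lemma 3(a). If $t\le T$, return the value of (6) and the gradients $G^\top(a^t+\mu Gx^t)$ and $-G^\top(b^t+\mu Gy^t)$. These involve only the rows chosen so far.

3. **Freeze.** Freeze every interval $I$ whose last index is $t$ on
$$Z_I=\{a^*_I\}\cup\{a^i_I,b^i_I:i\le t\}.$$

4. **Retire actions.** For a non-gate $j$, put $h_j(\omega)=\langle v_j,\omega\rangle-u^*_j/\rho$. An action ceases to be alive if $[h_I(\omega)]_{Z_I}>\tau$ for an interval just frozen, or if $t$ is a gate and $\langle v_t,\omega\rangle<1$.

Responses from rounds before $I$ vanish on $I$, so $|Z_I|\le2|I|+2$. Consequently
$$|E_{Z_I}|\le16|I|^2,\qquad\sum_I|E_{Z_I}|\le32N^2,\tag{7}$$
and our choice of $r$ is admissible in Lemma 2.

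By Lemma 3(b), every answer agrees with the final payoff. By parts (b) and (c), the final response to $(u^*,u^*)$ is $(a^*,a^*)$.

If $\omega$ is still alive after round $j$, then
$$G_j(\omega)=u_j^*\ \text{ at a gate},\qquad G_j(\omega)=u^*_j+\rho h_j(\omega)\ \text{ otherwise}.\tag{8}$$
In the second case, the test for the interval $\{j\}$ gives $|h_j(\omega)|\le\tau$, so no clipping occurred.

**Lemma 4.** *There is $x^*\in\Delta_n$ with $Gx^*=u^*$.*

*Proof.* Fix the completed construction and a vector $\theta\in\mathbb R^N$. Let $\theta'$ and $f$ be the restrictions of $\theta$ and $u^*/\rho$ to the non-gates, so that $\|f\|_2^2\le k$. Consider the points $\omega\in\mathbb R^D$ that satisfy
$$\langle v_j,\omega\rangle\ge1\ \text{ at every gate},\qquad [h_I(\omega)]_{Z_I}\le\tau\ \text{ for every }I,\qquad\langle\theta',h(\omega)\rangle\ge0.\tag{9}$$
By (7), they form an intersection of at most $66N^2$ half-spaces. We bound its Gaussian measure from below.

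First let $h$ be a centered standard Gaussian vector. The middle conditions hold with probability at least $1-64N^2e^{-\tau^2/2}=7/8$. By symmetry, they hold together with the last condition with probability at least $7/16$. By Chebyshev's inequality, we can also require $\langle f,h\rangle\le2\sqrt k$ and retain probability at least $3/16$.

For Gaussian $\omega$, the vector $h(\omega)$ has mean $-f$ instead. On the event just described, this multiplies the density by
$$e^{-\langle f,h\rangle-\|f\|_2^2/2}\ge e^{-5k/2}.$$
The gate conditions are independent of $h(\omega)$ and of each other, and each has probability at least $e^{-2}$. So (9) has measure at least $\frac3{16}e^{-9k/2}\ge e^{-7k}$.

Some $\omega\in\Omega$ therefore satisfies (9). This action is never retired, and by (8) its column satisfies $\langle\theta,G(\omega)-u^*\rangle\ge0$. Since $\theta$ was arbitrary, $u^*$ lies in the convex hull of the columns. ∎

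**Lemma 5.** *The output satisfies $g_0(\hat x,x^*)-g_0(x^*,\hat y)\ge1/(2e^2)$.*

*Proof.* The function $\Gamma(u,w)+\frac\mu2(\|u\|_2^2-\|w\|_2^2)$ is $\mu$-strongly convex-concave. Its gradient vanishes at $(u^*,u^*)$, because $a^*=-\mu u^*$. The difference in question is therefore at least
$$\tfrac\mu2\big(\|G\hat x-u^*\|_2^2+\|G\hat y-u^*\|_2^2\big).$$
Both $G\hat x$ and $G\hat y$ are supported on $[T]$, so this is at least $\mu(N-T)e^{-2}\ge1/(2e^2)$. ∎

### 3.4 Analysis of the smoothness

**Lemma 6.** *The payoff $g_0$ is $C\rho^2\log^4N$-smooth with respect to $\|\cdot\|_1$.*

*Proof.* Take two arbitrary inputs of $g_0$, and let $\Delta a,\Delta b$ be the differences of the corresponding responses. Put
$$X=\|\Delta x\|_1+\|\Delta y\|_1,\qquad Y=\max\{\|G^\top\Delta a\|_\infty,\|G^\top\Delta b\|_\infty\},\qquad W=\sqrt{Q(\Delta a)+Q(\Delta b)}.$$
By (3), $W^2\le XY$. Let $d$ be either $\Delta a$ or $\Delta b$. By (4), both $\|d\|_2$ and $|\sigma_N(d)|$ are at most $2W$.

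We first bound the partial sums of $d$. A gate row has entries in $[-1,1]$, so $|\Delta u_j|,|\Delta w_j|\le X$ at every gate $j$. Equation (5) then gives $|\sigma_j(d)|\le X+CW$. Any other partial sum differs from the one at the preceding gate, or from zero, by fewer than $\rho^2$ terms. By Cauchy–Schwarz,
$$\max_j|\sigma_j(d)|\le X+C\rho W.\tag{10}$$

Now fix an action $\omega$. Let $t$ be the round in which it is retired, or $t=N$ if it is never retired. Partition $[t-1]$ into a family $\mathcal I$ of at most $H$ dyadic intervals. Each ends before round $t$, so $[h_I(\omega)]_{Z_I}\le\tau$ for each of them. Extending $h_I$ by zeros, (8) gives
$$G(\omega)=u^*\mathbf1_{[t-1]}+\rho\sum_{I\in\mathcal I}h_I(\omega)+G_t(\omega)e_t.$$

We pair each of the three terms with $d$. Since $u^*$ is positive, decreasing and at most one, summation by parts bounds the first by (10). By Lemma 2(c), Cauchy–Schwarz and (4), the second is at most
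$$e\rho\tau\sum_{I\in\mathcal I}\nu_{Z_I}(d_I)\le e\rho\tau\sqrt{Hr/\delta}\;W\le C\rho(\log^2N)W.$$
The third is at most $2\rho(\tau+1)W$. Together these give
$$Y\le X+C\rho(\log^2N)\sqrt{XY},$$
and hence $Y\le C\rho^2(\log^4N)X$.

This handles the first term of (6). For the second, every entry of $\mu G^\top G$ has absolute value at most $\rho^2(\tau+1)^2$. ∎

*Proof of Theorem 1.* The payoff $g=(L/L_0)g_0$ is $L$-smooth by Lemma 6 and agrees with all the answers. By Lemmas 4 and 5, the error is at least $cLk/(N\log^4N)$. Finally, $N\le8T$ and $k\ge c\min\{T,\log n\}$. ∎

**Remark.** The two devices in the proof have separate roles. Freezing controls the Gaussian part of a column and gives the rate $1/T$. The gates control its mean $u^*\mathbf1_{[t-1]}$, whose Euclidean norm can be of order $\sqrt N$. This lets us shrink the Gaussian part from $\sqrt N$ to $\sqrt{N/k}$ per entry, at the price of $e^{O(k)}$ times as many actions.

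## 4 The optimistic rate is unattainable on $\ell_p$ balls with $p>2$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $2\le p\le\infty$, $T\ge1$, $L>0$ and $d\ge CT^5$, and let $\mathcal X$ be the unit ball of $\ell_p^d$. For every randomized $T$-query method whose queries and output lie in $\mathcal X\times\mathcal X$, there is a convex-concave $g$, $L$-smooth with respect to $\|\cdot\|_p$, such that with probability at least $1/2$,*
$$\mathrm{Gap}(\hat x,\hat y)\ge\frac{cL}{\log^4(2T)}\;T^{-\min\{1/2+1/p,\ 1/3+2/p\}}.$$

We again make the conjugate of a chain more convex, this time by adding an entropy. Its weight, which we call the temperature, is small where the chain is currently being revealed and grows away from that place. The construction does not depend on the method.

### 4.1 The game

We start afresh with notation. Split $[N]$ into $B$ consecutive blocks of length $s$, where $N=sB\ge2$. Let $m(j)$ be the block containing $j$, and let $\bar a_m$ be the sum of $a$ over block $m$. Take $P=[0,1]^N$ and set
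$$\zeta=\frac1{16N},\qquad\Lambda=\log(1+N^2),\qquad\gamma=\frac{c_0}{\max\{s,\sqrt B\}\,\Lambda^3},\qquad h_m=4+\frac mB.$$
Here $c_0$ is a small absolute constant. In particular, $\kappa:=\gamma\Lambda\le1/(200s)$.

Let $H_{ij}=h_{\min\{m(i),m(j)\}}$. Define an antisymmetric matrix $S$ by
$$S_{ij}=\begin{cases}\operatorname{sign}(i-j)H_{ij}&\text{if }m(i)\ne m(j),\\ (i-j)/s&\text{if }m(i)=m(j).\end{cases}$$
The entropy, level and temperature of block $m$ are
$$E_m(a)=\sum_{j:\,m(j)=m}\int_0^{a_j}\log(1+N^2z)\,dz,$$
$$\lambda_m=\sum_{i\le m}h_i(\bar a_i+\bar b_i)+8\zeta sm-1,\qquad\theta_m=\sqrt{\lambda_{m-1}^2+\lambda_m^2+\zeta^2},$$
with $\lambda_0=-1$. Finally, put
$$\Phi(a)=\tfrac12\langle a,Ha\rangle+\tfrac12\sum_m\bar a_m^2+\sum_j(8\zeta j-1)a_j,$$
$$K(a,b)=\Phi(a)-\Phi(b)+\langle a,Sb\rangle+\gamma\sum_m\theta_m\big(E_m(a)-E_m(b)\big).$$
Note that $K(b,a)=-K(a,b)$ and $0\le E_m(a)\le\Lambda\bar a_m$.

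### 4.2 Analysis of the convexity

**Lemma 7.** *The functions $K(\cdot,b)$ and $-K(a,\cdot)$ are $Q$-convex on $P$ for*
$$Q(v)=\tfrac12\sum_m\bar v_m^2+\frac{c\gamma}{\Lambda}\|v\|_1^2.$$

*Proof.* By antisymmetry it suffices to treat $K(\cdot,b)$. Primes denote derivatives in $a$ along a direction $v$. With $\tau_m=\sum_{i\ge m}\bar v_i$,
$$\Phi''=4\tau_1^2+\frac1B\sum_m\tau_m^2+\sum_m\bar v_m^2.$$
Telescoping $\tau_m^2$ gives $\max_m\tau_m^2\le2\|\tau\|_2\|\bar v\|_2\le\sqrt B\,\Phi''$. Let $J=\max_m|\lambda_m'|$. Summation by parts gives $J\le10\max_m|\tau_m|$, so
$$J^2\le100\sqrt B\,\Phi''.\tag{11}$$

The levels increase within $[-1,10N]$, and $\lambda_m-\lambda_{m-1}\ge\bar a_m+\bar b_m$. Also $\theta_m\ge\sqrt{\lambda^2+\zeta^2}$ for every $\lambda\in[\lambda_{m-1},\lambda_m]$. Therefore
$$\sum_m\frac{\bar a_m+\bar b_m}{\theta_m}\le\int_{-1}^{10N}\frac{d\lambda}{\sqrt{\lambda^2+\zeta^2}}\le C\Lambda.\tag{12}$$
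Since $\sum_jN^{-2}/\theta_{m(j)}\le16$, Cauchy–Schwarz and (12) give
$$\sum_m\theta_mE_m''=\sum_j\frac{\theta_{m(j)}v_j^2}{a_j+N^{-2}}\ge\frac{\|v\|_1^2}{C\Lambda}.$$

Moreover, $|\theta_m'|\le2J$, $\ 0\le\theta_m''\le2J^2/\theta_m$, and $\sum_m|E_m'|\le\Lambda\|v\|_1$. Using (12) once more, the second derivative of $\sum_m\theta_m(E_m(a)-E_m(b))$ is at least
$$\frac{\|v\|_1^2}{C\Lambda}-4\Lambda J\|v\|_1-C\Lambda^2J^2\ \ge\ \frac{c\|v\|_1^2}{\Lambda}-C\Lambda^3J^2.$$
By (11), a small enough $c_0$ ensures $C\gamma\Lambda^3J^2\le\frac12\Phi''$. Thus $K''\ge Q(v)$. ∎

So Lemma 1 applies. The antisymmetry of $K$ gives $\Gamma(w,w)=0$ for every $w$.

### 4.3 Analysis of the information revealed by a query

**Lemma 8.** *If $|u_j|,|w_j|\le\zeta$ for all $j\ge t$, then the response to $(u,w)$ is supported on $[t]$.*

*Proof.* Let $(a,b)$ be the saddle point of (2) among vectors supported on $[t]$, and let $\pi_j=\partial K/\partial a_j$ at this point. We show that $\pi_j\ge\zeta$ for all $j>t$. The same then holds with the players exchanged, so $(a,b)$ satisfies the optimality conditions of the full problem.

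Write $m=m(t)$, $\ \alpha=\bar a_m$, $\ \beta=\bar b_m$, and
$$z=\sum_{i\le m}h_i(\bar a_i+\bar b_i)+8\zeta t-1.$$
For $j$ in a later block, $\pi_j=z+8\zeta(j-t)$. For $j\ge t$ in block $m$,
$$\pi_j=z+8\zeta(j-t)+\alpha-h_m\beta+\sum_{i:\,m(i)=m}\frac{j-i}{s}b_i+\gamma\theta_m\log(1+N^2a_j)+\xi.\tag{13}$$
The term $\xi$ comes from differentiating $\theta_m$. It does not depend on $j$, and $|\xi|\le5\kappa(\alpha+\beta)$. We also have
$$\theta_m\le2|z|+5(\alpha+\beta)+17s\zeta,\tag{14}$$
$$z+\alpha-5\beta-|\xi|\ \le\ \pi_t\ \le\ z+\alpha-3\beta+\kappa\theta_m+|\xi|.\tag{15}$$

If $a_t>0$, optimality gives $\pi_t\le u_t\le\zeta$. This excludes $a_t=1$, since in that case $\pi_t\ge(Ha)_t-1-|\xi|>2$. Thus $a_t<1$, and optimality gives $\pi_t\ge u_t\ge-\zeta$.

*Later blocks.* Combine $\pi_t\ge-\zeta$ with the upper bound in (15), and average with the same inequality for the other player. Using (14) and $\kappa\le1/(200s)$,
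$$-\zeta\le z-(\alpha+\beta)+\kappa\theta_m+5\kappa(\alpha+\beta)\le z+\frac{|z|}{100}+\frac\zeta{10}.$$
Hence $z\ge-2\zeta$, and $\pi_j\ge6\zeta$ in every later block.

*The current block.* For $j>t$ in block $m$, equation (13) gives
$$\pi_j-\pi_t\ge8\zeta+\beta/s-\gamma\theta_m\log(1+N^2a_t).$$
If $a_t=0$, the last term vanishes. If $a_t>0$, then $\pi_t\le\zeta$. The lower bound in (15), together with $z\ge-2\zeta$, then yields
$$\alpha\le6\beta+4\zeta,\qquad|z|\le6\beta+2\zeta.$$
By (14), $\theta_m\le47\beta+41s\zeta$, so $\kappa\theta_m\le\beta/s+\zeta$. In both cases $\pi_j\ge\pi_t+7\zeta\ge6\zeta$. ∎

**Lemma 9.** *If $|u_N|\le\zeta$, then $\Gamma(u,-2\cdot\mathbf1)\ge1/100$.*

*Proof.* Take $a=e_N/12$. At $b=0$, every partial derivative of $-K(a,\cdot)$ is at least $-1-\frac5{12}-\kappa>-2$. So the convex function $b\mapsto2\langle\mathbf1,b\rangle-K(a,b)$ is minimized over $P$ at zero. There $\theta_B\le2$, and
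$$K(a,0)\le\frac1{48}-\frac1{24}+\frac\kappa6\le-\frac1{50}.$$
Thus $\Gamma(u,-2\cdot\mathbf1)\ge\frac1{50}-\frac\zeta{12}\ge\frac1{100}$. ∎

### 4.4 Proof of Theorem 2

We use two choices of parameters, both with $T+1\le N\le8(T+1)$. Let $q$ be the conjugate exponent of $p$. In each case we find $\mu_p$ such that $Q(v)\ge\mu_p\|v\|_q^2$.

- **Blocks of length one.** Take $s=1$ and $B=N=T+1$. Hölder's inequality gives $\|v\|_q\le\|v\|_1^{1-2/p}\|v\|_2^{2/p}$. By Lemma 7 and the weighted AM–GM inequality, we may take $\mu_p=cN^{-1/2+1/p}/\Lambda^4$.
- **Long blocks.** Take $s=\lceil(T+1)^{1/3}\rceil$ and $B=s^2$. Since $\|v\|_q\le\|v\|_1$, we may take $\mu_p=cN^{-1/3}/\Lambda^4$.

Choose $N$ disjoint groups of $D=\lceil CN^3\log N\rceil$ coordinates of $\mathbb R^d$. Let the row $G_j$ consist of independent random signs times $D^{-1/q}$ on group $j$, and zeros elsewhere. Then $\|Gx\|_p\le\|x\|_p$. With $R=2N^{1/p}$, define
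$$g(x,y)=\frac{L\mu_p}{R^2}\,\Gamma(RGx,RGy).$$
By (3), $g$ is $L$-smooth. The vector $y^*$ whose entries are $-(ND)^{-1/p}$ times the random signs lies in $\mathcal X$ and satisfies $RGy^*=-2\cdot\mathbf1$.

Fix the coins of the method. Run it against an oracle that answers query $t$ using (2) restricted to vectors supported on $[t]$, and count the output as query $T+1$. Query $t$ is then independent of $G_t,\dots,G_N$. For a fixed $x\in\mathcal X$, Hoeffding's inequality gives
$$\Pr\big(R|\langle G_j,x\rangle|>\zeta\big)\le2\exp\big(-D\zeta^2/(2R^2)\big).$$
We have $R^2/\zeta^2\le CN^3$. By a union bound, with probability at least $1/2$ the hypothesis of Lemma 8 holds at every query $t\le T+1$. On this event all the answers are the true ones, and Lemma 9 gives
$$\mathrm{Gap}(\hat x,\hat y)\ge g(\hat x,y^*)-g(\hat y,\hat y)\ge\frac{L\mu_p}{100R^2}.$$
By averaging, some fixed $G$ has this property with probability at least $1/2$ over the coins. Taking the better of the two parameter choices completes the proof. ∎

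**Remark.** On the cube, Frank–Wolfe [8] minimizes a smooth convex function with $O(L/\varepsilon)$ queries. By Theorem 2, a smooth game there needs $\tilde\Omega((L/\varepsilon)^3)$. In Euclidean geometry, passing from minimization to games squares the number of queries. On the cube it at least cubes it, up to logarithms.

## 5 Arbitrary Norms

**Corollary 1.** *Let $\mathcal X$ be the unit ball of any normed space $X$ of dimension at least $\exp(C\log^2(2T))$. Every deterministic $T$-query method has gap at least $cL/(T\log^4(2T))$ on some convex-concave game over $\mathcal X\times\mathcal X$ that is $L$-smooth in the norm of $X$.*

*Proof.* Alon and Milman [1] proved that every $d$-dimensional normed space contains a subspace 2-isomorphic to $\ell_2^m$ or $\ell_\infty^m$, with $m\ge\exp(c\sqrt{\log d})$. Apply this to $X^*$ and dualize. We obtain a linear map $\Pi$ from $X$ onto $\ell_2^m$ or $\ell_1^m$, where $m\ge C_0T^4$, such that $\|\Pi\|\le2$ and $\Pi\mathcal X$ contains the unit ball.

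A method for $g(\Pi x,\Pi y)$ gives a method for $g$, and composing with $\Pi$ increases the smoothness constant by a factor of at most four. In the $\ell_1^m$ case, apply Theorem 1.

In the $\ell_2^m$ case, use the game (6) without freezing. Choose each row of $G$ to have Euclidean norm $\sqrt N$ and to be orthogonal to the earlier rows and to the queries so far. By (3) and (4), the payoff is $O(N)$-smooth. The point $x^*=G^\top u^*/N$ lies in the unit ball, and Lemma 5 applies unchanged. ∎

Composing with the map that extracts the diagonal of a matrix likewise transfers Theorem 1, including its factor $\log n$, to games on $n\times n$ density matrices with the trace norm.

Two questions remain open here. The adversary of Section 3 must see the queries before it freezes an interval, so a randomized method might still improve on (1). And for $p>2$, Theorem 2 rules out the rate $1/T$ without identifying the optimal exponent. Related complexity questions for minimization in nonstandard geometries are posed in [9].

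## Appendix A. Proof of Lemma 1

Let $V(a,b)$ be the objective in (2). It is continuous, strongly concave in $a$ and strongly convex in $b$. It therefore has a unique saddle point, and the maximum and minimum may be exchanged. In one order $\Gamma$ is a maximum of affine functions of $u$, and in the other it is a minimum of affine functions of $w$. So $\Gamma$ is convex-concave, $a$ is a subgradient in $u$, and $-b$ is a supergradient in $w$.

Let $V'$ and $(a',b')$ correspond to a second input. A $Q$-convex function exceeds its minimum by at least $\frac12Q$ of the displacement from its minimizer. Hence each of
$$V(a,b')-V(a',b)\qquad\text{and}\qquad V'(a',b)-V'(a,b')$$
is at least $\frac12Q(\Delta a)+\frac12Q(\Delta b)$. When the two are added, the terms involving $K$ cancel, which gives (3).

By (3), the response is a Lipschitz function of the input. The subgradients and supergradients above are therefore continuous, and $\Gamma$ is differentiable with gradient $(a,-b)$. ∎
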